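# DYNAMIC LEAST-SQUARES REGRESSION WITHOUT ROW SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the paper *Dynamic Least-Squares Regression* [DLSR] states that an approximate least-squares solution can be maintained under row insertions in near input-sparsity total time. We give a simpler proof, using a different data structure with slightly better time and space bounds. The data structure keeps one oblivious sketch and one quadratic lower bound on the loss. When the lower bound fails to certify the current solution, it receives a rank-one correction, and a deterministic potential argument counts these corrections. The proof needs no online leverage scores, Johnson–Lindenstrauss estimates or martingale inequalities. Its only non-elementary input is the Golden–Thompson inequality.

## 1 INTRODUCTION

Least-squares regression (LSR) asks for a vector $\mathbf x\in\mathbb R^d$ minimizing $\|\mathbf A\mathbf x-\mathbf b\|$, where $\mathbf A$ has many more rows than columns. When the whole input is available, a sparse random sketch gives a $(1+\epsilon)$-approximation in time close to the number $\mathrm{nnz}(\mathbf A)$ of nonzero entries, plus $\mathrm{poly}(d/\epsilon)$ (Clarkson & Woodruff, 2017).

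**Dynamic least-squares** In the dynamic problem, $T$ rows arrive one at a time, and a solution is required after each arrival. Recursive least squares (Plackett, 1950) gives the exact answer in $O(d^2)$ time per row. Theorem 3.1 of [DLSR] gives a $(1+\epsilon)$-approximation at all times, with probability $0.9$, using

$$O\big(\epsilon^{-2}\,\mathrm{nnz}(\mathbf A^{(T)})\log T+\epsilon^{-6}d^3\log^5(TD/\sigma)\big)\text{ time},\qquad O\big(\epsilon^{-2}d^2\log^2(TD/\sigma)\big)\text{ space}.\tag{1}$$

Here $D$ bounds the row norms, and $\sigma$ bounds the initial singular values from below.

All proofs of this result that we know sample rows by their online leverage scores. The scores are estimated from the earlier sample, so the accuracy of the scores and the accuracy of the sample have to be proved together. This suggests a question:

*Can all the randomness be confined to one static sketch, so that the dynamic part of the proof is deterministic?*

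We show that it can.

### 1.1 OVERVIEW OF OUR RESULTS

**Theorem 1.1** (Main result, informal version of Theorem 3.1). *With probability at least $0.9$, a $(1+\epsilon)$-approximate LSR solution can be maintained through $T$ insertions using*

$$O\big(\epsilon^{-2}\,\mathrm{nnz}(\mathbf A^{(T)})\log T+\epsilon^{-4}d^3\log T\log(TD/\sigma)\big)\text{ time},\qquad O(\epsilon^{-2}d^2\log T)\text{ space}.$$

These bounds imply (1) under the same assumptions. The two proofs compare as follows.

| Task | Proof by row sampling | Proof given here |
|---|---|---|
| Compress the data | Dependent samples, joint induction on scores and sample | One matrix with i.i.d. entries |
| Decide when to update | Johnson–Lindenstrauss (JL) estimate of a score, redrawn after each sample | Compare two stored numbers |
| Update the solution | Maintain the sample, two inverses and three auxiliary products | One rank-one correction |
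| Count expensive updates | Bound the sum of scores, transfer it to the estimates, then to the sample size | One deterministic inequality |

As in the proof in [DLSR], the input sequence is fixed in advance. An informal remark in its Appendix C also asserts robustness to adaptive inputs. That assertion is not part of the theorem, and we do not claim it. We also do not revisit the separate hardness result of [DLSR].

### 1.2 RELATED WORK

**Online row sampling** The sampling framework is due to Cohen et al. (2020). They handle the dependence between samples with a matrix martingale inequality, whereas [DLSR] invokes a lemma for independent samples at that step. Goranci et al. (2026) give a short analysis of the sampling step that also covers adaptive inputs. It uses a stopping time, a Freedman-type matrix inequality and the bound on the sum of online scores. Input-sparsity time requires the JL estimator in addition. Jiang et al. (2023) use sampling and JL estimates to remove the factor $\epsilon^{-2}$ from the first term of (1), and they handle adaptive inputs with an additive term of order $d^5$. We do not recover these two extensions.

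**Sparse sketches** Sparse subspace embeddings were developed by Clarkson & Woodruff (2017), Nelson & Nguyen (2013) and Cohen (2016); see Heidary (2026) for optimal parameters. Our Lemma 3.3 is a weaker analogue of Cohen's theorem, which is also proved by trace inequalities, and we claim no novelty for it. We use sparse Gaussian entries, as in Ailon & Chazelle (2006), because they allow a short proof by the method of Ahlswede & Winter (2002).

**Rank-one methods** Averaging a matrix with a rank-one term is a classical step in optimal design (Wynn, 1970) and ellipsoidal rounding (Khachiyan, 1996). Closest to our correction step is Richtárik (2009), who uses such updates to minimize a fixed sublinear function on a hyperplane to relative accuracy. Charging progress to a log-determinant is familiar from the online Newton step (Hazan et al., 2007), from Nesterov's quasi-Newton method (2018, Section 7.4), and from Cohen et al. (2020). Our contribution is to run the step lazily against a changing sketch, and to bound its use over the whole stream by a single potential.

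## 2 PROBLEM FORMULATION

Put $n=d+1$.

**Definition 2.1** (Dynamic least-squares regression). *Fix $\epsilon\in(0,1)$. The initial input is $\mathbf M^{(0)}=[\mathbf A^{(0)},\mathbf b^{(0)}]\in\mathbb R^{n\times n}$. In iteration $t\in[T]$, a row $(\mathbf a^{(t)},\beta^{(t)})\in\mathbb R^d\times\mathbb R$ is appended, giving $\mathbf M^{(t)}=[\mathbf A^{(t)},\mathbf b^{(t)}]$. The algorithm must then hold an $\epsilon$-approximate solution, that is, a vector $\mathbf x^{(t)}$ with*

$$\|\mathbf A^{(t)}\mathbf x^{(t)}-\mathbf b^{(t)}\|\le(1+\epsilon)\min_{\mathbf x}\|\mathbf A^{(t)}\mathbf x-\mathbf b^{(t)}\|.$$

**Assumption 2.2** (As in [DLSR]). *Every row of $\mathbf M^{(T)}$ has norm at most $D$, and every singular value of $\mathbf M^{(0)}$ is at least $\sigma>0$.* In particular, $D\ge\sigma$.

**Remark 2.3** (Conventions). Arithmetic operations on reals, and draws of Gaussian or geometric variables, have unit cost. Logarithms inside $O(\cdot)$ are taken to be at least $1$. As in [DLSR], the solution stays in memory and is not copied at each step, and we assume $\mathbf a^{(t)}\ne\mathbf 0$. A row with $\mathbf a^{(t)}=\mathbf 0$ can be skipped, since it adds the same constant to the squared loss of every $\mathbf x$.

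## 3 DYNAMIC $\epsilon$-LSR DATA STRUCTURE

**Theorem 3.1** (Data structure for dynamic LSR). *Let $\epsilon\in(0,1)$ and $d,T\in\mathbb N$. Under Assumption 2.2, there is a randomized data structure using $O(\epsilon^{-2}d^2\log T)$ space for which the following holds with probability at least $0.9$. It maintains an $\epsilon$-approximate solution in every iteration $t\in[T]$, and its total time, including preprocessing, is*

$$O\big(\epsilon^{-2}\,\mathrm{nnz}(\mathbf A^{(T)})\log T+\epsilon^{-4}d^3\log T\log(TD/\sigma)\big).$$

If $T\le d$, recursive least squares already takes $O(d^3)$ time and $O(d^2)$ space. We therefore assume $T\ge n$.

**Notations** Vector norms are Euclidean, $\preceq$ is the positive semidefinite order, and $\mathbf e_n$ is the last standard basis vector of $\mathbb R^n$. We write $\mathbf G^{(t)}=(\mathbf M^{(t)})^\top\mathbf M^{(t)}$ and set

$$\eta=\frac{\epsilon}{4n},\qquad k=\big\lceil 900\,\epsilon^{-2}\ln(40nT)\big\rceil=O(\epsilon^{-2}\log T).$$

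The sketching matrix $\mathbf S\in\mathbb R^{kn\times(n+T)}$ has independent entries. Each is drawn from $N(0,1/k)$ with probability $1/n$, and is zero otherwise. Its first $n+t$ columns form $\mathbf S^{(t)}$, and $\mathbf Y^{(t)}=\mathbf S^{(t)}\mathbf M^{(t)}$.

### 3.1 TECHNIQUE OVERVIEW

We represent a solution by $\mathbf v=(\mathbf x,-1)$, so that its loss is $\|\mathbf M^{(t)}\mathbf v\|$. While $\mathbf v$ stays fixed, the sketched residual $\mathbf r=\mathbf Y\mathbf v$ is cheap to track, because a column of $\mathbf S$ has only $k$ nonzero entries on average.

To decide whether $\mathbf v$ is still good, we keep a positive definite matrix $\mathbf H$ such that $\mathbf u^\top\mathbf H^{-1}\mathbf u$ is, up to the sketching error, a lower bound on $\|\mathbf M^{(t)}\mathbf u\|^2$. On the hyperplane $u_n=-1$, this form has minimum $1/\mathbf H_{nn}$, and we take $\mathbf v$ to be its minimizer. If $\|\mathbf r\|^2\le(1+\epsilon)/\mathbf H_{nn}$, then $\mathbf v$ is certified.

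Otherwise we average $\mathbf H^{-1}$ with $\mathbf g\mathbf g^\top$, where $\mathbf g$ is the gradient of the sketched loss at $\mathbf v$. This *correction* raises either the lower bound $1/\mathbf H_{nn}$ or the determinant of $\mathbf H^{-1}$. A weighted sum of their logarithms always rises, which limits the number of corrections.

**Remark 3.2** (Why a sketch suffices). Remark 3.2 of [DLSR] sets sketches aside because every insertion changes the sketched problem, and re-solving it costs $O(d^2)$. We never solve the sketched problem exactly. Our lower bound refers to the true loss, which insertions can only increase, so it remains valid when the sketch changes.

**Implementation** The algorithms keep $\mathbf Y=\mathbf Y^{(t)}$, $\mathbf v=-\mathbf H\mathbf e_n/\mathbf H_{nn}$ and $\mathbf r=\mathbf Y\mathbf v$. The number $\|\mathbf r\|^2$ is stored and adjusted whenever an entry of $\mathbf r$ changes. Each column of $\mathbf S$ is generated when needed, by drawing the geometric gaps between its nonzero entries, and is then discarded.

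**Algorithm 1** PREPROCESS$(\mathbf M^{(0)},\epsilon,T)$

1. $\mathbf Y\leftarrow\mathbf S^{(0)}\mathbf M^{(0)}$, $\quad\mathbf H\leftarrow(\mathbf G^{(0)})^{-1}$
2. $\mathbf v\leftarrow-\mathbf H\mathbf e_n/\mathbf H_{nn}$, $\quad\mathbf r\leftarrow\mathbf Y\mathbf v$

**Algorithm 2** UPDATE$(\mathbf a,\beta)$

1. $\mathbf m\leftarrow(\mathbf a,\beta)$, $\quad\mathbf s\leftarrow$ the next column of $\mathbf S$
2. $\mathbf Y\leftarrow\mathbf Y+\mathbf s\mathbf m^\top$, $\quad\mathbf r\leftarrow\mathbf r+(\mathbf m^\top\mathbf v)\,\mathbf s$
3. **while** $\mathbf H_{nn}\|\mathbf r\|^2>1+\epsilon$ **do** CORRECT
4. **return** the first $d$ coordinates of $\mathbf v$

**Algorithm 3** CORRECT

1. $\mathbf g\leftarrow\mathbf Y^\top\mathbf r/\|\mathbf r\|$, $\quad z\leftarrow1+\eta\,\mathbf g^\top\mathbf H\mathbf g$
2. $\mathbf H\leftarrow(1+\eta)\big(\mathbf H-\tfrac{\eta}{z}(\mathbf H\mathbf g)(\mathbf H\mathbf g)^\top\big)$
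3. $\mathbf v\leftarrow-\mathbf H\mathbf e_n/\mathbf H_{nn}$, $\quad\mathbf r\leftarrow\mathbf Y\mathbf v$

By the Sherman–Morrison formula, CORRECT replaces $\mathbf H$ by the matrix $\mathbf H'$ with

$$(\mathbf H')^{-1}=\frac{\mathbf H^{-1}+\eta\,\mathbf g\mathbf g^\top}{1+\eta}.\tag{2}$$

In particular, $\mathbf H$ stays positive definite.

### 3.2 CORRECTNESS

We need one static fact about the sketch. Its full proof is in Appendix A.

**Lemma 3.3** (Sparse subspace embedding). *With probability at least $0.95$,*

$$(1-\epsilon/3)\,\mathbf G^{(t)}\preceq(\mathbf Y^{(t)})^\top\mathbf Y^{(t)}\preceq(1+\epsilon/3)\,\mathbf G^{(t)}\qquad\text{for all }t\in[T].\tag{3}$$

The next three lemmas are deterministic consequences of (3). Since (3) controls all vectors at once, it does not matter that $\mathbf v$ depends on $\mathbf S$.

**Lemma 3.4** (Lower bound invariant). *If (3) holds, then $\mathbf H^{-1}\preceq(1+\epsilon/3)\,\mathbf G^{(t)}$ throughout iteration $t$.*

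*Proof.* Initially $\mathbf H^{-1}=\mathbf G^{(0)}$, and an insertion only increases $\mathbf G^{(t)}$. In a correction, every $\mathbf u$ satisfies $|\mathbf g^\top\mathbf u|=|\mathbf r^\top\mathbf Y\mathbf u|/\|\mathbf r\|\le\|\mathbf Y\mathbf u\|$. Hence $\mathbf g\mathbf g^\top\preceq\mathbf Y^\top\mathbf Y\preceq(1+\epsilon/3)\,\mathbf G^{(t)}$, and the convex combination (2) preserves the bound. $\square$

**Lemma 3.5** (Correctness). *If (3) holds, every vector returned by UPDATE is an $\epsilon$-approximate solution.*

*Proof.* Let $\mathbf u=(\mathbf x,-1)$ for any $\mathbf x\in\mathbb R^d$. By Cauchy–Schwarz, $1=(\mathbf e_n^\top\mathbf u)^2\le\mathbf H_{nn}\cdot\mathbf u^\top\mathbf H^{-1}\mathbf u$. Combining this with (3), the exit condition of the loop and Lemma 3.4 gives

$$(1-\tfrac\epsilon3)\|\mathbf M^{(t)}\mathbf v\|^2\le\|\mathbf r\|^2\le\frac{1+\epsilon}{\mathbf H_{nn}}\le(1+\epsilon)\,\mathbf u^\top\mathbf H^{-1}\mathbf u\le(1+\epsilon)(1+\tfrac\epsilon3)\|\mathbf M^{(t)}\mathbf u\|^2.$$

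Since $1+\epsilon/3\le(1+\epsilon)(1-\epsilon/3)$, we obtain $\|\mathbf M^{(t)}\mathbf v\|\le(1+\epsilon)\|\mathbf M^{(t)}\mathbf u\|$. $\square$

### 3.3 TIME ANALYSIS

**Lemma 3.6** (Number of corrections). *If (3) holds, the total number of calls to CORRECT is $O(\epsilon^{-2}d\log(TD/\sigma))$. In particular, every loop terminates.*

*Proof.* Define

$$\Phi(\mathbf H)=\ln\det\mathbf H+\eta^{-1}\ln\mathbf H_{nn}.$$

Only corrections change $\Phi$. Consider one, and put $\rho=\mathbf H_{nn}\|\mathbf r\|^2>1+\epsilon$. Since $\mathbf g^\top\mathbf v=\|\mathbf r\|$ and $\mathbf H\mathbf e_n=-\mathbf H_{nn}\mathbf v$, we have $(\mathbf e_n^\top\mathbf H\mathbf g)^2=\rho\,\mathbf H_{nn}$. Taking determinants in (2), and reading the $(n,n)$ entry in line 2 of CORRECT, gives

$$\frac{\det\mathbf H'}{\det\mathbf H}=\frac{(1+\eta)^n}{z},\qquad\frac{\mathbf H'_{nn}}{\mathbf H_{nn}}=(1+\eta)\Big(1-\frac{\eta\rho}{z}\Big).$$

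Both ratios are positive because $\mathbf H'$ is positive definite. Apply $\ln w\le w-1$ to $w=1+\eta$ and $w=1-\eta\rho/z$, and then to $w=\rho/z$:

$$\Phi(\mathbf H')-\Phi(\mathbf H)\;\le\;n\eta-\ln z+1-\frac\rho z\;\le\;n\eta-\ln\rho\;\le\;-\frac\epsilon4.$$

The last step uses $n\eta=\epsilon/4$ and $\ln(1+\epsilon)\ge\epsilon/2$.

It remains to bound the total decrease. The function $\Phi$ is increasing in the order $\preceq$, and $\Phi(c\mathbf I)=(n+\eta^{-1})\ln c$, where $n+\eta^{-1}\le5n/\epsilon$. Initially $\mathbf H\preceq\sigma^{-2}\mathbf I$. At all times $\mathbf H^{-1}\preceq2(n+T)D^2\,\mathbf I$, by Lemma 3.4 and Assumption 2.2. The number of corrections is therefore at most

$$\frac4\epsilon\cdot\frac{5n}{\epsilon}\,\ln\frac{2(n+T)D^2}{\sigma^2}=O\big(\epsilon^{-2}d\log(TD/\sigma)\big).\qquad\square$$

*Proof of Theorem 3.1.* Apart from corrections, iteration $t$ takes $O\big((1+\mathrm{nnz}(\mathbf s))\,\mathrm{nnz}(\mathbf a^{(t)})\big)$ time, and $\mathbb E\,\mathrm{nnz}(\mathbf s)=k$. By Markov's inequality, these costs sum to $O(k\,\mathrm{nnz}(\mathbf A^{(T)}))$ with probability at least $0.95$. By Lemma 3.3, this event and (3) hold together with probability at least $0.9$.

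In that case all outputs are correct, by Lemma 3.5. Preprocessing takes $O(kn^3)$ time. Each correction takes $O(kn^2)$ time, since it consists of matrix–vector products with $\mathbf Y,\mathbf Y^\top,\mathbf H$ and a rank-one update. By Lemma 3.6, the total time is

$$O\big(k\,\mathrm{nnz}(\mathbf A^{(T)})+k\,\epsilon^{-2}d^3\log(TD/\sigma)\big).$$

The space is dominated by the $kn^2$ entries of $\mathbf Y$. Substituting $k=O(\epsilon^{-2}\log T)$ proves the theorem. $\square$

## 4 CONCLUSION

The main theorem of [DLSR] follows from a static subspace embedding, one invariant and one potential. The dynamic argument uses the sketch only through (3), so another embedding with that property can be substituted. We leave open whether the same approach can handle adaptive inputs, or remove the dependence on $\epsilon$ from the input-sparsity term.

## A MISSING PROOF FROM SECTION 3

**Fact A.1** (Golden, 1965; Thompson, 1965). *Real symmetric matrices $\mathbf X,\mathbf X'$ of the same size satisfy $\operatorname{tr}e^{\mathbf X+\mathbf X'}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf X'})$.*

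*Proof of Lemma 3.3.* Fix $t$ and put $\alpha=\epsilon/3$. The rows $\mathbf u_j$ of $\mathbf U=\mathbf M^{(t)}(\mathbf G^{(t)})^{-1/2}$ satisfy $\sum_j\mathbf u_j\mathbf u_j^\top=\mathbf I$. Hence $\|\mathbf u_j\|\le1$ and $\sum_j\|\mathbf u_j\|^2=n$. The rows $\mathbf y_1,\dots,\mathbf y_{kn}$ of $\sqrt k\,\mathbf S^{(t)}\mathbf U$ are independent copies of

$$\mathbf y=\sum_j\xi_j\gamma_j\mathbf u_j,\qquad\xi_j\sim\mathrm{Bernoulli}(1/n),\quad\gamma_j\sim N(0,1),$$

where all the $\xi_j$ and $\gamma_j$ are independent. Note that $\mathbb E\,\mathbf y\mathbf y^\top=\mathbf I/n$. At time $t$, (3) says exactly that the eigenvalues of $\mathbf Z=\sum_i\mathbf y_i\mathbf y_i^\top-k\mathbf I$ lie in $[-\alpha k,\alpha k]$.

**Step 1: a Gaussian integral.** Given $\xi$, the vector $\mathbf y$ is a centered Gaussian with covariance $\boldsymbol\Sigma=\sum_j\xi_j\mathbf u_j\mathbf u_j^\top\preceq\mathbf I$. A scalar $w\sim N(0,\lambda)$ with $\lambda\le1$ has $\mathbb E\,e^{w^2/4}=(1-\lambda/2)^{-1/2}$ and $\mathbb E\,w^2e^{w^2/4}=\lambda(1-\lambda/2)^{-3/2}$. Working in an eigenbasis of $\boldsymbol\Sigma$, and using $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$, we get

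$$\mathbb E\big[e^{\|\mathbf y\|^2/4}\,\mathbf y\mathbf y^\top\,\big|\,\xi\big]=\det(\mathbf I-\boldsymbol\Sigma/2)^{-1/2}\,(\mathbf I-\boldsymbol\Sigma/2)^{-1}\boldsymbol\Sigma\preceq2\cdot2^{\operatorname{tr}\boldsymbol\Sigma}\,\boldsymbol\Sigma.$$

Since $\operatorname{tr}\boldsymbol\Sigma=\sum_l\xi_l\|\mathbf u_l\|^2$ and $2^\lambda\le1+\lambda$ on $[0,1]$, every $j$ satisfies

$$\mathbb E\big[\xi_j\,2^{\operatorname{tr}\boldsymbol\Sigma}\big]\le\frac2n\prod_{l\ne j}\Big(1+\frac{\|\mathbf u_l\|^2}{n}\Big)\le\frac{2e}{n}.$$

Multiplying by $2\mathbf u_j\mathbf u_j^\top$ and summing over $j$ gives $\mathbb E\big[e^{\|\mathbf y\|^2/4}\,\mathbf y\mathbf y^\top\big]\preceq(4e/n)\,\mathbf I$.

**Step 2: one row.** Let $|\theta|\le1/8$ and $q\ge0$. Taylor's theorem and the bound $q\le4e^{q/8}$ give

$$e^{\theta q}\le1+\theta q+\tfrac12\theta^2q^2e^{q/8}\le1+\theta q+2\theta^2q\,e^{q/4}.$$

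Apply this to the eigenvalues $\|\mathbf y\|^2$ and $0$ of $\mathbf y\mathbf y^\top$. By Step 1 and $8e<25$,

$$\mathbb E\,e^{\theta\mathbf y\mathbf y^\top}\preceq\mathbf I+\theta\,\mathbb E\,\mathbf y\mathbf y^\top+2\theta^2\,\mathbb E\big[e^{\|\mathbf y\|^2/4}\,\mathbf y\mathbf y^\top\big]\preceq e^{(\theta+25\theta^2)/n}\,\mathbf I.$$

**Step 3: all rows.** Using Fact A.1 and independence, remove the $kn$ summands of $\mathbf Z$ one at a time. Each contributes the scalar factor from Step 2, so

$$\mathbb E\operatorname{tr}e^{\theta\mathbf Z}\le e^{k(\theta+25\theta^2)}\operatorname{tr}e^{-\theta k\mathbf I}=n\,e^{25k\theta^2}.$$

If $\mathbf Z$ has an eigenvalue outside $[-\alpha k,\alpha k]$, then $\operatorname{tr}e^{\theta\mathbf Z}>e^{k\alpha^2/50}$ for one of $\theta=\pm\alpha/50$. By Markov's inequality, this has probability at most

$$2n\,e^{-k\alpha^2/100}=2n\,e^{-k\epsilon^2/900}\le\frac1{20T}.$$

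A union bound over $t\in[T]$ completes the proof. $\square$
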